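# Fractional block maxima: How many observations does an extremile take?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extremile of level $\tau>1/2$ of a continuous distribution function $F$ is the mean of $F^r$, where $r=\log(1/2)/\log\tau$. When $r$ is an integer, block maxima turn $mr$ independent observations from $F$ into $m$ independent draws from $F^r$. This paper asks what replaces block maxima when $r$ is not an integer and $F$ is unknown. We give a rank-based rule that selects $m$ observations which are exactly independent with distribution $F^r$. With probability tending to one as $m\to\infty$, it reads only $\lceil mr\rceil$ observations, and no exact rule can read fewer. For one draw, the minimal expected number of observations is $r(\lceil r\rceil-1)/(r-1)$. For $m\geqslant2$ draws, it exceeds the cost of one draw from $F^{mr}$ by a term of exact order $m^{2-r}$. The excess over $mr$ is therefore bounded when $\tau>1/\sqrt2$ and unbounded when $\tau<1/\sqrt2$. We also find the order of the best total variation approximation from a fixed sample of size $n\geqslant(m+1)r$. Finally, a sampling property characterizes extremiles among the spectral risk measures whose spectrum is Lipschitz at its upper end.

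## 1 Introduction

Let $Y$ have a continuous distribution function $F$. For $\tau\in[1/2,1)$, put $r=r(\tau)=\log(1/2)/\log\tau$, and let $Z_\tau$ have distribution function $F^r$. The median of $Z_\tau$ is the $\tau$th quantile of $Y$. When $\mathbb E|Y|<\infty$, its mean is the $\tau$th extremile of Daouia, Gijbels and Stupfler (2019):
$$\xi_\tau=\mathbb E(Z_\tau)=\operatorname{argmin}_\theta\ \mathbb E\left\{rF(Y)^{r-1}\left[|Y-\theta|^2-|Y|^2\right]\right\}.\tag{1}$$
Levels below $1/2$ are handled by changing $Y$ into $-Y$ and $\tau$ into $1-\tau$, so we consider only the right tail.

Much of the appeal of extremiles comes from the case where $r$ is an integer. The variable $Z_\tau$ is then the maximum of $r$ observations, and it can be observed without knowing $F$. A sample of size $mr$, cut into blocks, gives $m$ independent copies of it. The usual levels are not of this kind: $r(0.75)\approx2.41$ and $r(0.95)\approx13.51$. At such levels, Daouia *et al.* (2019) bracket $\xi_\tau$ between two expected maxima, and represent $Z_\tau$ through a transformation of $Y$ that depends on $F$. Can independent copies of $Z_\tau$ still be extracted from the data, and at a price of $r$ observations each?

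The distributions $F^r$ are the alternatives of Lehmann (1953), and are instances of the fractional order statistics of Stigler (1977). The closest work to ours is that of Kozubowski and Podgórski (2018a). They interpret $F^r$, for non-integer $r$, through maxima and minima of a random number of terms, based on the distribution of Sibuya (1979). This shows that one copy of $Z_\tau$ can be obtained without knowing $F$. For coin tosses, the corresponding problem is the Bernoulli factory of Keane and O'Brien (1994). Powers of a success probability are treated by Wästlund (1999) and Mendo (2019), and the latter obtains a lower bound of the right order for small success probabilities. That outputs can be cheaper in bulk goes back to the work of Elias (1972) on fair bits. We are not aware of earlier results on the minimal cost of sampling from $F^r$.

The present paper shows that repeating any one-draw procedure wastes a number of observations proportional to $m$, and that almost all of this waste can be avoided. A simple nested rule returns $m$ exactly independent copies of $Z_\tau$ and, with probability tending to one, stops after $\lceil mr\rceil$ observations. Thus $r(\tau)$ acts as a block size at every level, and rounding is needed only once for the whole sample.

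The expected cost has a finer structure. Put
$$c(\rho)=\frac{\rho(\lceil\rho\rceil-1)}{\rho-1}=\lceil\rho\rceil+\frac{\lceil\rho\rceil-\rho}{\rho-1},\qquad\rho>1.\tag{2}$$
For non-integer $r>1$, the minimal expected number of observations is $c(r)$ for one draw. For $m\geqslant2$ draws it is $c(mr)$ plus a term of exact order $m^{2-r}$. The lower bounds hold at each continuous $F$, for all rules that are exact over the continuous distributions, whether or not they are based on ranks.

Section 2 describes the rule and its optimality. Section 3 treats samples of fixed size and the estimation of extremiles. Section 4 compares extremiles with other risk measures, and Section 5 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2 Fractional block maxima

### 2.1 Definition and motivation

Let $Y_1,Y_2,\ldots$ be independent copies of $Y$, and let $Y_{1,n}\leqslant\cdots\leqslant Y_{n,n}$ be the ordered values of the first $n$. By a distortion we mean a continuous nondecreasing function $K$ on $[0,1]$ with $K(0)=0$ and $K(1)=1$.

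An *$m$-sampler for $K$* reads $Y_1,Y_2,\ldots$ up to a stopping time $N$ and then returns real numbers $X_1,\ldots,X_m$. It may use auxiliary random numbers, but it may not depend on $F$. We require that, for every continuous $F$, the time $N$ is almost surely finite and $X_1,\ldots,X_m$ are independent with distribution function $K(F)$. Our main object is
$$C_m(r,F)=\inf\{\mathbb E_F(N):\ m\text{-samplers for }K(t)=t^r\}.$$

We begin with one draw. For $\rho>0$, let $M(\rho)$ be an integer-valued random variable, independent of the data, with
$$\mathbb P(M(\rho)>n)=\prod_{l=\lceil\rho\rceil}^{n}\left(1-\frac\rho l\right),\tag{3}$$
where an empty product equals 1. In words, on reaching the $l$th observation with $l\geqslant\rho$, we stop with probability $\rho/l$. Up to a shift, this is the generalized Sibuya distribution of Kozubowski and Podgórski (2018b). If $\rho$ is an integer, then $M(\rho)=\rho$.

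**Proposition 1** *For $\rho>0$, the order statistic $Y_{\lceil\rho\rceil,M(\rho)}$ has distribution function $F^\rho$. If $\rho>1$, then $\mathbb E[M(\rho)]=c(\rho)$.*

For $\rho<1$, this is the known representation of $F^\rho$ as the minimum of a Sibuya number of terms. We regard Proposition 1 as a variant of that representation, and use it as a building block.

### 2.2 The nested rule

Fix $r>1$ and $m\geqslant1$. The largest of $m$ draws from $F^r$ has distribution $F^{mr}$. This suggests selecting it first and then working downwards, reusing the same observations.

1. Draw independent integers $M_1,\ldots,M_m$, with $M_i$ distributed as $M(ir)$. Set $W_{m+1}=+\infty$.
2. For $i=m,m-1,\ldots,1$, scan the data from the beginning and take the first $M_i$ observations that are strictly smaller than $W_{i+1}$. Let $W_i$ be the $\lceil ir\rceil$th smallest of them.
3. Return $W_1,\ldots,W_m$ in uniformly random order.

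Here $N$ is the largest index reached in any of the scans. The rule uses only comparisons between observations. Its cost involves the constant
$$B_r=\sup_{m\geqslant2}\ \sum_{i=1}^{m-1}\left\{m\Big/\binom mi\right\}^{r-1},$$
which is finite for $r>1$ and at most 4 for $r\geqslant2$ (Lemma A.1).

**Theorem 1** *Let $r>1$ and $m\geqslant1$. The nested rule is an $m$-sampler for $t^r$. The distribution of $N$ is the same for all continuous $F$, and:*

*(i) for every integer $n\geqslant mr$,*
$$\mathbb P(N>n)\leqslant\sum_{i=1}^m\binom mi\,\mathbb P(M(ir)>n);$$

*(ii) $\mathbb P(N=\lceil mr\rceil)\geqslant1-(mr)^{-1}-B_r\,m^{1-r}$;*

*(iii) $\mathbb E(N)\leqslant c(mr)+B_r\dfrac{r+1}{r-1}\,m^{2-r}$.*

For example, take $m=100$ and $\tau=0.75$, so that $mr\approx240.9$. Repeating Proposition 1 takes about $341.9$ observations on average, whereas the nested rule takes fewer than $242.5$. At $\tau=0.95$, where $mr\approx1351.3$, the two averages are about $1403.9$ and $1352.0005$.

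### 2.3 The minimal number of observations

A general sampler may use the values of the observations, and may be tuned to stop early under one particular distribution. The next result shows how little can be gained in this way.

**Theorem 2** *Let $r>1$ and let $F$ be continuous.*

*(i) Every $m$-sampler for $t^r$ satisfies $N\geqslant\lceil mr\rceil$ almost surely.*

*(ii) $C_1(r,F)=c(r)$.*

*(iii) If $r$ is not an integer then, for all $m\geqslant2$,*
$$b_r\,m^{2-r}\ \leqslant\ C_m(r,F)-c(mr)\ \leqslant\ B_r\frac{r+1}{r-1}\,m^{2-r},$$
*where $b_r=(\lceil r\rceil-r)^r(r-1)^{r-2}r^{2-2r}>0$.*

For non-integer $r$ we have $c(r)>\lceil r\rceil$. By *(ii)*, repeating any one-draw sampler on fresh data therefore has an expected excess over $mr$ that is at least linear in $m$.

Part *(iii)* reveals a transition at $r=2$, that is, at $\tau=1/\sqrt2$. Above this level, $C_m(r,F)-\lceil mr\rceil\to0$. Below it, the expected excess of every sampler diverges at least as fast as $m^{2-r}$, although the nested rule stops at $\lceil mr\rceil$ with probability tending to one.

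The smallest output is responsible for this term. The proof shows that an exact sampler must have read at least $\lceil r\rceil$ observations that do not exceed it. Informally, with probability of order $m^{1-r}$ this output lies so far in the left tail that finding them takes of the order of $m$ further observations.

## 3 Samples of fixed size

### 3.1 Distance to an exact sample

Suppose now that only $n$ observations are available. Let
$$\delta_{n,m}(r)=\inf_T\ \sup_F\ d_{\rm TV}\left(\text{law of }T(Y_1,\ldots,Y_n),\ (F^r)^{\otimes m}\right).$$
Here $T$ ranges over randomized maps into $\mathbb R^m$, $F$ ranges over continuous distribution functions, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. This is a deficiency in the sense of Le Cam (1964). It vanishes when $r$ is an integer and $n\geqslant mr$.

**Theorem 3** *Let $r>1$ be a non-integer.*

*(i) There is $d_r>0$ such that, whenever $m\geqslant1$ and $n\geqslant(m+1)r$,*
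$$d_r\,m\,n^{-r}\ \leqslant\ \delta_{n,m}(r)\ \leqslant\ B_r\,m\,(r/n)^r.$$
*The upper bound is achieved by the nested rule, with an arbitrary output when $N>n$.*

*(ii) If $n<mr$, then $\delta_{n,m}(r)\geqslant(1-2^{1-mr/n})/3$.*

A sample of size $n\geqslant2r$ thus contains $m=\lfloor n/r\rfloor-1$ independent copies of $Z_\tau$, up to an error of at most $B_rm^{1-r}$. For fixed $r$, the order of this error cannot be improved. By *(ii)*, the error stays bounded away from zero if $m$ exceeds $n/r$ by a fixed factor. With $n=1000$ and $\tau=0.95$, one obtains 73 copies with an error below $10^{-22}$.

### 3.2 Estimation of extremiles

Finite-sample methods for a mean now apply to $\xi_\tau$. For instance, let $Y$ take values in $[0,1]$, and let $\overline X$ be the average of the $m=\lfloor n/r\rfloor-1$ selected observations. The inequality of Hoeffding (1963) gives, for $x>0$,
$$\mathbb P\left(|\overline X-\xi_\tau|>x\right)\leqslant2e^{-2mx^2}+B_r\,m^{1-r}.$$
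Since $B_r\leqslant4$ for all $r\geqslant2$, the reduction also covers intermediate levels, where $\tau_n\to1$ and $n(1-\tau_n)\to\infty$. In that case $m\sim n(1-\tau_n)/\log2$. Its purpose is to provide exact distribution theory, and we do not claim that $\overline X$ is efficient.

Daouia *et al.* (2019) obtain an unbiased estimator of $\xi_\tau$ for integer $r$ from the probability-weighted moments of Landwehr *et al.* (1979). With $\binom xy=\Gamma(x+1)/\{\Gamma(y+1)\Gamma(x-y+1)\}$, their estimator extends to all real $r>1$ and integers $n\geqslant r$ as
$$\widehat\xi^{\rm PWM}_\tau=\binom nr^{-1}\sum_{i=\lceil r\rceil}^n\binom{i-1}{r-1}Y_{i,n}.$$
Proposition 1 identifies its bias and shows how to remove it.

**Proposition 2** *Let $r=r(\tau)>1$ be a non-integer, let $n\geqslant r$, and write $M=M(r)$.*

*(i) No estimator based on $Y_1,\ldots,Y_n$ is unbiased for $\xi_\tau$ under all continuous $F$ with bounded support.*

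*(ii) If $F$ is continuous and $\mathbb E|Y|<\infty$, then $\widehat\xi^{\rm PWM}_\tau+Y_{\lceil r\rceil,M}\,\mathbb 1(M>n)$ is unbiased for $\xi_\tau$. The expected number of observations it reads beyond the first $n$ is at most $n(r/n)^r/(r-1)$.*

## 4 Sampling other risk measures

A distortion $K$ defines a risk measure, the mean of $K(F)$ (Wang, 1996). This measure is spectral when $K$ is convex, and $K'$ is then its spectrum (Acerbi, 2002). One may ask whether Theorem 1 has an analogue for such measures. There are two general obstructions.

**Proposition 3** *If a distortion $K$ has an $m$-sampler, then $K>0$ on $(0,1]$. Moreover, for every such sampler and every continuous $F$,*
$$\mathbb E_F(N)\geqslant m\,\limsup_{t\uparrow1}\frac{1-K(t)}{1-t}.$$

Expected Shortfall, for which $K(t)=(t-\tau)_+/(1-\tau)$, therefore has no sampler. The proportional hazard distortion $K(t)=1-(1-t)^\lambda$, with $0<\lambda<1$, has one by Proposition 1 applied to $-Y$, but all its samplers have infinite expected cost.

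For a spectral risk measure, the lower bound is $m\rho$, where $\rho=K'(1)$ is the weight given to the worst outcome. Under a mild condition at the upper end, only extremiles can be sampled within this budget up to an excess smaller than $\sqrt m$.

**Theorem 4** *Let $K$ be a convex distortion such that $K(t)=1-\rho(1-t)+\mathrm O((1-t)^2)$ as $t\uparrow1$, for some finite $\rho\geqslant1$. Fix a continuous $F$. The following are equivalent:*

*(i) there are $m$-samplers for $K$, $m\geqslant1$, whose stopping times $N_m$ satisfy $(N_m-m\rho)_+/\sqrt m\to0$ in probability under $F$;*

*(ii) $K(t)=t^\rho$, so that the risk measure is the extremile of level $2^{-1/\rho}$.*

Sampling also bears on forecast evaluation. Extremiles other than the mean are not elicitable from a single observation (Ziegel, 2016). However, if $X$ is the output of Proposition 1 with $\rho=r$ and $\mathbb E|Y|<\infty$, then the expectation of $|X-\theta|^2-|X|^2$ is exactly the criterion in (1). This score is strictly consistent for $\xi_\tau$, involves no unknown weight, and uses $c(r)$ independent replicates on average. It is a sequential counterpart of the multi-observation scores of Casalaina-Martin *et al.* (2017).

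## 5 Discussion

The reading of an extremile as an expected maximum of $r(\tau)$ observations remains valid when $r(\tau)$ is not an integer. Such maxima can be selected from the data, exactly and independently, at an asymptotic price of $r(\tau)$ observations each.

For $m\geqslant2$, we have determined the order of $C_m(r,F)-c(mr)$ but not its leading constant, and we do not claim that the nested rule attains the infimum. The rule also needs $m$ in advance. It would be interesting to know the smallest excess when the draws must be delivered one after another.

## Supplementary Material

Throughout, $U_1,U_2,\ldots$ are independent and uniform on $(0,1)$ under $\mathbb P$. The rules of Section 2 use only comparisons, so it suffices to analyze them on these variables and then apply $F^{-1}$.

### A.1 Preliminary results

For $\rho>0$ and integers $n>\rho-1$, put $\varphi_\rho(n)=\Gamma(n+1-\rho)/n!$. When $\rho$ is not an integer, (3) reads
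$$\mathbb P(M(\rho)>n)=\frac{\Gamma(\lceil\rho\rceil)}{\Gamma(\lceil\rho\rceil-\rho)}\,\varphi_\rho(n),\qquad n\geqslant\lceil\rho\rceil-1.\tag{A.1}$$
For every $\rho>0$, the beta integral gives
$$\mathbb E\left[U_{d+1,n}^{-\rho}\right]=\varphi_\rho(d)/\varphi_\rho(n),\qquad\rho-1<d<n.\tag{A.2}$$

**Lemma A.1** *Let $\rho>1$ and $r>1$.*

*(i) For integers $n\geqslant\rho$, we have $\sum_{l\geqslant n}\mathbb P(M(\rho)>l)=n\,\mathbb P(M(\rho)>n)/(\rho-1)$.*

*(ii) For integers $i\geqslant1$ and $n\geqslant ir$, we have $\mathbb P(M(ir)>n)\leqslant\binom{n/r}{i}^{-r}$.*

*(iii) $B_r<\infty$, and $B_r\leqslant4$ if $r\geqslant2$.*

**Proof.** *(i)* Put $\pi_l=\mathbb P(M(\rho)>l)$. By (3), $l\pi_l-(l+1)\pi_{l+1}=(\rho-1)\pi_l$ for $l\geqslant n$. Sum over $l$, using $l\pi_l=\mathrm O(l^{1-\rho})\to0$.

*(ii)* Put $\rho=ir$. If $\rho$ is an integer, the probability is zero. Otherwise $\Gamma(\lceil\rho\rceil-\rho)\geqslant1$, and $\Gamma(\lceil\rho\rceil)\leqslant\Gamma(\rho+1)$ because $\Gamma$ increases on $[2,\infty)$. Hence (A.1) gives $\mathbb P(M(\rho)>n)\leqslant\binom n\rho^{-1}$.

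It remains to show that $\binom{rx}{ry}\geqslant\binom xy^r$ for $0<y<x$. Inequalities of this type are known (see Alzer, 2018), and we include a proof. Let $\psi$ be the digamma function. The function
$$w(u)=u\,\psi'(u+1)=\int_0^\infty\frac{s/u}{e^{s/u}-1}\,e^{-s}\,ds$$
increases on $(0,\infty)$. Therefore $f(v)=\log\binom{vx}{vy}$ satisfies, for $v>0$,
$$vf''(v)=x\,w(vx)-y\,w(vy)-(x-y)\,w(v(x-y))\geqslant0.$$
Since $f$ is convex and $f(0)=0$, we get $f(r)\geqslant rf(1)$.

*(iii)* The ratio $\binom mi/m=\binom{m-1}{i-1}/i$ is nondecreasing in $m$. For $i\leqslant m/2$, it is thus at least $\binom{2i}i/(2i)\geqslant2^i/(2i)$. By symmetry, $B_r\leqslant2\sum_{i\geqslant1}(2i/2^i)^{r-1}<\infty$. If $r\geqslant2$, the terms with $i\in\{1,m-1\}$ equal 1 and each of the others is at most $2/(m-1)$, so the sum is at most 4. ∎

### A.2 The sampling rules

**Proof of Proposition 1.** Put $k=\lceil\rho\rceil$, $\vartheta=k-\rho$ and $(\vartheta)_j=\vartheta(\vartheta+1)\cdots(\vartheta+j-1)$, with $(\vartheta)_0=1$. By (3), $M(\rho)$ is almost surely finite and
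$$\mathbb P(M(\rho)=k+j)=\frac{\rho\,(k-1)!\,(\vartheta)_j}{(k+j)!},\qquad j\geqslant0.$$
The density of $U_{k,k+j}$ is $(k+j)!\,t^{k-1}(1-t)^j/\{(k-1)!\,j!\}$. Hence $U_{k,M(\rho)}$ has density
$$\rho\,t^{k-1}\sum_{j\geqslant0}\frac{(\vartheta)_j}{j!}(1-t)^j=\rho\,t^{k-1-\vartheta}=\rho\,t^{\rho-1}.$$
For $\rho>1$, Lemma A.1*(i)* gives $\mathbb E[M(\rho)]=k+k(1-\rho/k)/(\rho-1)=c(\rho)$. ∎

**Proof of Theorem 1.** We first prove exactness. Let $k=\lceil\rho\rceil$, $M=M(\rho)$ and $V=U_{k,M}$. Condition on $M$, on $V$, on the index of $V$, and on the set of the $k-1$ indices $j\leqslant M$ with $U_j<V$. The values at these $k-1$ indices are then independent and uniform on $(0,V)$. The variables $U_j$ with $j>M$ remain independent and uniform on $(0,1)$, independently of those values. Consequently, the subsequence of all terms strictly below $V$, divided by $V$, is an infinite i.i.d. uniform sequence independent of $(M,V)$.

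Apply this successively with $\rho=mr,(m-1)r,\ldots,r$, taking $W_{m+1}=1$. All scans terminate almost surely, and the ratios $V_i=W_i/W_{i+1}$ are independent with $\mathbb P(V_i\leqslant t)=t^{ir}$. So $W_i^r=\prod_{j=i}^mV_j^r$, where the $V_j^r$ are independent with distribution functions $t^j$. This is the representation of uniform order statistics due to Malmquist (1950), whence
$$(W_1^r,\ldots,W_m^r)\overset d=(U_{1,m},\ldots,U_{m,m}).\tag{A.3}$$
After a random permutation, the outputs are independent with distribution function $t^r$. The event $\{N\leqslant n\}$ is determined by the $M_i$ and the ranks of the first $n$ observations. Hence $N$ is a stopping time and its law does not depend on $F$.

*(i)* Let $T_i$ be the last index reached in scan $i$, and let $A_i=\{T_j\leqslant n\text{ for all }j>i\}$. Then
$$\mathbb P(N>n)=\sum_{i=1}^m\mathbb P(A_i,\ T_i>n).$$
The term $i=m$ equals $\mathbb P(M_m>n)$.

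Fix $i<m$ and put $\rho=ir$. On $A_i$, let $D$ be the number of $U_1,\ldots,U_n$ that are strictly below $W_{i+1}$. On this event,
$$W_{i+1}=U_{D+1,n},\qquad D\geqslant\lceil(i+1)r\rceil-1\geqslant\lceil\rho\rceil,$$
and $T_i>n$ if and only if $M_i>D$. If $\rho$ is an integer, the $i$th term therefore vanishes. Otherwise, since $M_i$ is independent of $(A_i,D)$, formula (A.1) gives
$$\mathbb P(A_i,\ T_i>n)=\mathbb P(M_i>n)\ \mathbb E\left[\frac{\varphi_\rho(D)}{\varphi_\rho(n)}\,\mathbb 1(A_i)\right].$$
Now $A_i$ and $D$ are determined by $M_{i+1},\ldots,M_m$ and the ranks of $U_1,\ldots,U_n$. They are thus independent of $(U_{1,n},\ldots,U_{n,n})$. By (A.2), the last expectation equals $\mathbb E[W_{i+1}^{-\rho}\mathbb 1(A_i)]$. By (A.3) and (A.2), this is at most
$$\mathbb E\left[W_{i+1}^{-ir}\right]=\mathbb E\left[U_{i+1,m}^{-i}\right]=\binom mi.$$

*(ii)* Put $n_0=\lceil mr\rceil$. We have $N\geqslant M_m\geqslant n_0$ and $\mathbb P(M_m>n_0)=1-mr/n_0\leqslant(mr)^{-1}$. Since $n_0/r\geqslant m$, Lemma A.1*(ii)* gives
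$$\sum_{i=1}^{m-1}\binom mi\mathbb P(M_i>n_0)\leqslant\sum_{i=1}^{m-1}\binom mi^{1-r}\leqslant B_r\,m^{1-r}.\tag{A.4}$$
Now apply *(i)* with $n=n_0$.

*(iii)* Sum *(i)* over $n\geqslant n_0$ and use Lemma A.1*(i)*. This gives
$$\mathbb E(N)=n_0+\sum_{n\geqslant n_0}\mathbb P(N>n)\leqslant\mathbb E(M_m)+\sum_{i=1}^{m-1}\binom mi\frac{n_0\,\mathbb P(M_i>n_0)}{ir-1}.$$
The result follows from $\mathbb E(M_m)=c(mr)$, from (A.4), and from $n_0\leqslant m(r+1)$. ∎

### A.3 Lower bounds on the cost

Consider any $m$-sampler for a distortion $K$, and fix a continuous $F$. Feed the sampler with $F^{-1}(U_j)$ and apply $F$ to its outputs. If the $U_j$ have a density $g$ on $(0,1)$ with distribution function $G$, the inputs have the continuous distribution function $G\circ F$. The transformed outputs are then independent with distribution function $K\circ G$. When $g=1$, the law of $N$ is its law under $F$. We may therefore assume that $F$ is uniform.

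Write $\mathbb P_g$ for probability under the density $g$. Let $A$ be an event determined at time $N$. Summing over the values of $N$ gives
$$\mathbb P_g(A)=\mathbb E\Big[\mathbb 1(A)\prod_{j\leqslant N}g(U_j)\Big].\tag{A.5}$$

In the next two lemmas, $K(t)=t^r$. We write $\mathbf X=(X_1,\ldots,X_m)$, denote its ordered values by $X_{1,m}<\cdots<X_{m,m}$, and put $S(t)=\#\{j\leqslant N:U_j\leqslant t\}$.

**Lemma A.2** *For $t\in(0,1)$ and $1\leqslant i\leqslant m$, we have $S(t)\geqslant\lceil ir\rceil$ almost surely on $\{X_{i,m}\leqslant t\}$.*

**Proof.** For $0<\varepsilon<t$, let $g=\varepsilon/t$ on $(0,t]$ and $g=(1-\varepsilon)/(1-t)>1$ on $(t,1)$. By (A.5), for every integer $l\geqslant0$,
$$(\varepsilon/t)^l\ \mathbb P(X_{i,m}\leqslant t,\ S(t)=l)\leqslant\mathbb P_g(X_{i,m}\leqslant t)\leqslant\binom mi\varepsilon^{ir}.$$
Letting $\varepsilon\downarrow0$ shows that the probability on the left vanishes when $l<ir$. ∎

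The second lemma says that the score of the output is the conditional expectation of the score of the data. This principle underlies the sequential information inequality of Wolfowitz (1947), which Mendo (2019) applies to Bernoulli factories. We prove it under the sole assumption of finite expected cost.

**Lemma A.3** *Suppose that $\mathbb E(N)<\infty$, and put $\Lambda=\mathbb E(N\mid\mathbf X)-mr$. For each $t\in(0,1)$, almost surely,*
$$\mathbb E[S(t)\mid\mathbf X]=t\Lambda+\sum_{j=1}^m\left\{\mathbb 1(X_j\leqslant t)+(r-1)\min(1,t/X_j)\right\}.$$

**Proof.** For $|s|<1/2$, let $g_s(u)=1+s\{\mathbb 1(u\leqslant t)-t\}$. Its distribution function satisfies $G_s(u)/u=1+s\{\min(1,t/u)-t\}$. Let $A$ be an event determined by $\mathbf X$, with $\mathbb P(A)>0$. By (A.5) and Jensen's inequality,
$$\log\frac{\mathbb P_{g_s}(A)}{\mathbb P(A)}\geqslant\mathbb E[S(t)\mid A]\log\{1+s(1-t)\}+\mathbb E[N-S(t)\mid A]\log(1-st).\tag{A.6}$$
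Under $\mathbb P_{g_s}$, the outputs are independent with distribution function $G_s^r$, so
$$\frac{\mathbb P_{g_s}(A)}{\mathbb P(A)}=\mathbb E\Big[\prod_{j=1}^mg_s(X_j)\{G_s(X_j)/X_j\}^{r-1}\ \Big|\ A\Big].$$
The integrand is smooth in $s$ with a uniformly bounded derivative. Both sides of (A.6) are thus differentiable in $s$, and they agree at $s=0$. Since the inequality holds for both signs of $s$, their derivatives at 0 agree:
$$\mathbb E[S(t)-tN\mid A]=\mathbb E\Big[\sum_{j=1}^m\{\mathbb 1(X_j\leqslant t)+(r-1)\min(1,t/X_j)\}-mrt\ \Big|\ A\Big].$$
As $A$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 2.** Part *(i)* follows from Lemma A.2 with $i=m$, by letting $t\uparrow1$ along a sequence. The upper bounds in *(ii)* and *(iii)* are given by Proposition 1 and Theorem 1.

For the lower bounds, we may assume $\mathbb E(N)<\infty$. Almost surely, for all rational $t\in(0,1)$ and all $i$, the identity of Lemma A.3 holds, and its left side is at least $\lceil ir\rceil$ whenever $t\geqslant X_{i,m}$. Letting $t\downarrow X_{i,m}$ on the right side gives
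$$\lceil ir\rceil\leqslant X_{i,m}\Lambda+ir+(r-1)\sum_{j>i}\frac{X_{i,m}}{X_{j,m}}.$$
With $\vartheta_i=\lceil ir\rceil-ir\in[0,1)$, this becomes
$$\Lambda\geqslant\frac{\vartheta_i}{X_{i,m}}-(r-1)\sum_{j>i}\frac1{X_{j,m}},\qquad1\leqslant i\leqslant m.\tag{A.7}$$
Since $X_{m,m}$ has distribution function $t^{mr}$, we have
$$mr+\mathbb E\left(\frac{\vartheta_m}{X_{m,m}}\right)=mr+\frac{\vartheta_m\,mr}{mr-1}=c(mr).$$
Hence
$$\mathbb E(N)-c(mr)=\mathbb E\left(\Lambda-\vartheta_m/X_{m,m}\right).$$
The integrand is nonnegative by (A.7) with $i=m$. Taking $m=1$ proves *(ii)*.

Let $m\geqslant2$. By (A.7) with $i=1$, and because $\vartheta_m<1$, the integrand is at least
$$\Big(\frac{\vartheta_1}{X_{1,m}}-r\sum_{j>1}\frac1{X_{j,m}}\Big)_+=\sum_{l=1}^m\Big(\frac{\vartheta_1}{X_l}-r\sum_{j\ne l}\frac1{X_j}\Big)_+.$$
The equality holds because a summand vanishes unless $X_l$ is the smallest output. Put
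$$a=r(m-1)\,\mathbb E(1/X_1)=(m-1)r^2/(r-1)>1.$$
By independence and Jensen's inequality conditionally on $X_l$,
$$\mathbb E(N)-c(mr)\geqslant m\,\mathbb E\Big(\frac{\vartheta_1}{X_1}-a\Big)_+=m\int_a^\infty\Big(\frac{\vartheta_1}x\Big)^rdx=b_r\,m\,(m-1)^{1-r}\geqslant b_r\,m^{2-r}.\qquad∎$$

### A.4 Samples of fixed size

Let $F_p$ spread mass $p$ uniformly on $(0,1)$ and mass $1-p$ uniformly on $(1,2)$. Conditioning on which observations fall in $(0,1)$ shows that the expectation under $F_p$ of an integrable statistic of $n$ observations has the form
$$\sum_{j=0}^n\alpha_j\,p^j(1-p)^{n-j}.\tag{A.8}$$
The $\alpha_j$ do not depend on $p$, and they are nonnegative if the statistic is.

**Proof of Theorem 3.** *Upper bound in (i).* Truncating the nested rule changes its output only on $\{N>n\}$. Put $z=n/r\geqslant m+1$. For $1\leqslant i\leqslant m$, comparing factors gives
$$\binom mi\leqslant\frac mz\binom zi\qquad\text{and}\qquad\frac1z\binom zi\geqslant\frac1{m+1}\binom{m+1}i.$$
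By Theorem 1*(i)* and Lemma A.1*(ii)*,
$$\mathbb P(N>n)\leqslant\sum_{i=1}^m\binom mi\binom zi^{-r}\leqslant\frac m{z^r}\sum_{i=1}^m\left\{z\Big/\binom zi\right\}^{r-1}\leqslant B_r\,\frac m{z^r}.$$

*Lower bound in (i).* Let $T$ have worst-case error $\delta$. Let $P(p)$ be the probability under $F_p$ that its smallest output is at most 1. Then $|P(p)-Q(p)|\leqslant\delta$, where $Q(p)=1-(1-p^r)^m$. For $0<x\leqslant1$, put $p=x/(n+x)$ and
$$\beta(x)=\frac{(1+x/n)^nP(p)}{m(x/n)^r},\qquad\gamma(x)=\frac{(1+x/n)^nQ(p)}{m(x/n)^r}.$$
By (A.8), $\beta(x)$ is a nonnegative combination of the powers $x^{j-r}$ with $j$ an integer. Let $\Delta\in(0,1/2]$ be the distance from $r$ to the integers, and put $\eta=2^\Delta+2^{-\Delta}-2\in(0,1)$. Comparing term by term gives, for $x\leqslant1/2$,
$$\beta(x/2)+\beta(2x)\geqslant(2+\eta)\beta(x).\tag{A.9}$$

With $y=mp^r\leqslant x$, we have $y(1-y/2)\leqslant Q(p)\leqslant y$. Also $\gamma(x)=(1+x/n)^{n-r}Q(p)/y$. Hence $1-x/2\leqslant\gamma(x)\leqslant e^x$, and so $|\gamma(x)-1|\leqslant2x$ on $(0,1]$.

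Take $x=\eta/40$. At each of the points $x/2$, $x$ and $2x$, we then have
$$|\beta-1|\leqslant\kappa:=\frac\eta{10}+\frac{e\,\delta\,n^r}{m\,(\eta/80)^r}.$$
By (A.9), $2(1+\kappa)\geqslant(2+\eta)(1-\kappa)$, so that $\kappa\geqslant\eta/5$. This proves the bound with $d_r=\eta(\eta/80)^r/(10e)$.

*(ii)* Again let $T$ have worst-case error $\delta$. The event that all its outputs are at most 1 has probability at least $1-\delta$ under $F_1$. Under $F_p$, its probability is therefore at least $p^n(1-\delta)$, and it is at most $p^{mr}+\delta$. Taking $p^n=1/2$ gives the claim. ∎

**Proof of Proposition 2.** *(i)* Under $F_p$, with $0<p<1$,
$$\xi_\tau=\int_0^2\{1-F_p(y)^r\}\,dy=2-\frac{1+p^r(1-2p)}{(r+1)(1-p)}.$$
For non-integer $r$ this is not a polynomial in $p$, so it is not of the form (A.8).

*(ii)* Put $k=\lceil r\rceil$ and $w_n(i)=\mathbb P(M\leqslant n,\ Y_{k,M}=Y_{i,n})$, which vanishes for $i<k$. We claim that, for $k\leqslant i\leqslant n$, it equals
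$$f_n(i):=\frac{r\,\varphi_r(n)\,\Gamma(i)}{\Gamma(i+1-r)}=\binom nr^{-1}\binom{i-1}{r-1}.$$
For $n=k$, both sides equal $r/k$. Each new observation has a uniform relative rank, independent of the earlier ranks and of $M$. So, with $w_n(n+1)=0$,
$$w_{n+1}(i)=\frac{n+1-i}{n+1}\,w_n(i)+\frac{i-1}{n+1}\,w_n(i-1)+\mathbb 1(i=k)\,\mathbb P(M=n+1).$$
Assume the claim for $n$. The last two terms sum to $(i-r)f_n(i)/(n+1)$. For $i>k$ this follows from the definition of $f_n$. For $i=k$ it follows from (A.1), since $\mathbb P(M=n+1)=r\,\mathbb P(M>n)/(n+1)$. Thus
$$w_{n+1}(i)=\frac{n+1-r}{n+1}\,f_n(i)=f_{n+1}(i),$$
which proves the claim.

The ranks and $M$ are independent of the order statistics, so $\mathbb E(\widehat\xi_\tau^{\rm PWM})=\mathbb E[Y_{k,M}\mathbb 1(M\leqslant n)]$. Unbiasedness follows from Proposition 1. Finally, Lemma A.1*(i)* and *(ii)* give $\mathbb E(M-n)_+\leqslant n(r/n)^r/(r-1)$. ∎

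### A.5 Other risk measures

We use the reduction to uniform $F$ from Section A.3. Fix an $m$-sampler for $K$, numbers $s>0$ and $t\in(0,1)$, and a set $I\subset\{0,\ldots,m\}$. Let $H=\#\{j:X_j\leqslant t\}$.

For $u\in(t,1)$, let $g$ be the density that equals $e^{-s}$ on $(0,u]$ and is constant on $(u,1)$. Then $g\geqslant e^{-s}$ everywhere. Apply (A.5) to the event $\{X_{m,m}\leqslant u,\ H\in I\}$ and let $u\uparrow1$. Since $K$ is continuous, this gives
$$\mathbb E\left[e^{-sN}\mathbb 1(H\in I)\right]\leqslant\sum_{l\in I}\binom ml K(te^{-s})^l\left\{K(e^{-s})-K(te^{-s})\right\}^{m-l}.\tag{A.10}$$

**Proof of Proposition 3.** With $I=\{0,\ldots,m\}$, inequality (A.10) reads $0<\mathbb E(e^{-sN})\leqslant K(e^{-s})^m$. Hence $K>0$ on $(0,1]$. By Jensen's inequality,
$$\mathbb E(N)\geqslant-\frac ms\log K(e^{-s})\geqslant\frac ms\{1-K(e^{-s})\}.$$
Now let $s\downarrow0$. ∎

**Proof of Theorem 4.** That *(ii)* implies *(i)* is trivial for $\rho=1$, and follows from Theorem 1*(ii)* for $\rho>1$.

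Assume *(i)*, and suppose that *(ii)* fails. By Proposition 3 and convexity, the function $\log K(t)-\rho\log t$ is locally Lipschitz on $(0,1)$. It tends to 0 at 1 and is not identically zero. So there is a point $t\in(0,1)$ at which $K$ is differentiable and
$$d:=\rho-tK'(t)/K(t)\ne0.$$
Put $p=K(t)$, which lies in $(0,1)$ because $K(t)\leqslant t$. Take $s=m^{-1/2}$. By the assumed expansion of $K$ at 1, there is a constant $C$ such that $e^{sm\rho}K(e^{-s})^m\leqslant C$ for all large $m$. Moreover,
$$p_m:=K(te^{-s})/K(e^{-s})=p\{1+d\,m^{-1/2}+\mathrm o(m^{-1/2})\}.$$

For $L>0$, let
$$I=\left\{l:\operatorname{sign}(d)\,(l-mp)\leqslant-L\sqrt{mp(1-p)}\right\}.$$
Multiplying (A.10) by $e^{sm\rho}$ gives, for large $m$,
$$\mathbb E\left[e^{-(N_m-m\rho)_+/\sqrt m}\,\mathbb 1(H\in I)\right]\leqslant C\ \mathbb P\{\mathrm{Bin}(m,p_m)\in I\}.$$
Under $\mathbb P$, the variable $H$ is binomial with parameters $m$ and $p$. By *(i)* and the central limit theorem, letting $m\to\infty$ yields
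$$\Phi(-L)\leqslant C\,\Phi\left(-L-|d|\sqrt{p/(1-p)}\right),$$
where $\Phi$ is the standard normal distribution function. The constant $C$ does not depend on $L$, so this fails for large $L$. The contradiction proves *(ii)*. ∎

## References

Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, **26**, 1505–1518.

Alzer, H. (2018). Complete monotonicity of a function related to the binomial probability. *Journal of Mathematical Analysis and Applications*, **459**, 10–15.

Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *Proceedings of Machine Learning Research*, **65**, 449–464.

Daouia, A., Gijbels, I. and Stupfler, G. (2019). Extremiles: A new perspective on asymmetric least squares. *Journal of the American Statistical Association*, **114**, 1366–1381.

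Elias, P. (1972). The efficient construction of an unbiased random sequence. *Annals of Mathematical Statistics*, **43**, 865–870.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Keane, M.S. and O'Brien, G.L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, **4**, 213–219.

Kozubowski, T.J. and Podgórski, K. (2018a). Certain bivariate distributions and random processes connected with maxima and minima. *Extremes*, **21**, 315–342.

Kozubowski, T.J. and Podgórski, K. (2018b). A generalized Sibuya distribution. *Annals of the Institute of Statistical Mathematics*, **70**, 855–887.

Landwehr, J.M., Matalas, N.C. and Wallis, J.R. (1979). Probability weighted moments compared with some traditional techniques in estimating Gumbel parameters and quantiles. *Water Resources Research*, **15**, 1055–1064.

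Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, **35**, 1419–1455.

Lehmann, E.L. (1953). The power of rank tests. *Annals of Mathematical Statistics*, **24**, 23–43.

Malmquist, S. (1950). On a property of order statistics from a rectangular distribution. *Skandinavisk Aktuarietidskrift*, **33**, 214–222.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, **129**, 4366–4384.

Sibuya, M. (1979). Generalized hypergeometric, digamma and trigamma distributions. *Annals of the Institute of Statistical Mathematics*, **31**, 373–390.

Stigler, S.M. (1977). Fractional order statistics, with applications. *Journal of the American Statistical Association*, **72**, 544–550.

Wang, S.S. (1996). Premium calculation by transforming the layer premium density. *ASTIN Bulletin*, **26**, 71–92.

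Wästlund, J. (1999). Functions arising by coin flipping. Technical report, KTH, Stockholm.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, **18**, 215–230.

Ziegel, J.F. (2016). Coherence and elicitability. *Mathematical Finance*, **26**, 901–918.
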